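\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}

\title{Two-Sample Testing of Sparse Stochastic Block Models:\\ How Many Unknown Communities Can Be Allowed?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two independent networks are observed on the same $n$ nodes. Each follows a stochastic block model with $K$ unknown communities of size at least $n/(2K)$ and with expected degrees at most $d$, where $d\ge1$. Fu, Keita and Hu proposed a two-sample test for dense networks with $K=o(n/\log^2n)$, and asked what is possible when the networks are sparse and $K$ is large. For this whole range of $K$ we determine, up to logarithmic factors, the degree needed to detect an entry-wise $\ell_1$ difference $\epsilon nd$ between the edge-probability matrices, where $\epsilon\le1/5$ is fixed. Let
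\[
d_*=\min\{K^{4/3}n^{-2/3},\ K^{5/6}n^{-1/3}\}.
\]
If $d=o(d_*)$, every test is asymptotically powerless in the minimax sense, even when only the block probabilities change or only the labels change. If $d\ge(1+d_*)\log^8n$, a test based on exhaustive search is uniformly consistent, and it does not require the labels to be recoverable. Thus the largest number of communities that can be allowed is $\min\{n,\max(n^{1/2}d^{3/4},n^{2/5}d^{6/5})\}$, up to logarithmic factors.

\medskip\noindent
\textbf{Keywords:} Minimax lower bound; Phase transition; Sparse network; Stochastic block model; Two-sample test
\end{abstract}

\section{Introduction}

The stochastic block model of Holland et al. (1983) describes a network on the nodes $[n]=\{1,\ldots,n\}$ by a label map $g:[n]\to[K]$ and a symmetric matrix $B\in[0,1]^{K\times K}$. Distinct nodes $i$ and $j$ are joined with probability $B_{g(i)g(j)}$, independently over pairs. When two networks are recorded on the same nodes, a first question is whether one model generated both. The question becomes harder as $K$ grows and as the networks become sparser, because each entry of $B$ is then represented by fewer edges.

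Fu et al. (2022) adapted the maximum entry-wise deviation of Hu et al. (2021) to this problem. The main feature of their results is the range $K=o(n/\log^2n)$. They assume that edge probabilities stay away from $0$ and $1$ and that the labels can be recovered exactly, and they leave open the case of sparse networks with many communities. Wu \& Hu (2023) treated sparse networks with common labels, for $K=o((n/\log n)^c)$ with $c<1/2$. Gangrade et al. (2019) found limits for detecting label changes with two communities. Jin et al. (2024) showed that a signed count of four-cycles attains the optimal phase transition in mixed-membership models when $K$ is fixed.

Without block structure, Ghoshdastidar et al. (2020) showed that one pair of networks cannot reveal separation in Frobenius norm, although it can reveal separation in operator norm. Chatterjee et al. (2023) and Dan (2026) determined how many networks are needed under entry-wise norms. For block models with entries of order at most $d/n$, consistent estimation of the edge probabilities requires $d\gg\log K+K^2/n$ (Klopp et al., 2017). To our knowledge, no earlier work determines how large $K$ can be, at a given degree, before two-sample testing itself becomes impossible.

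In this article we find that limit up to logarithmic factors. Let $X$ and $Y$ be independent adjacency matrices from the models $(g_x,B_x)$ and $(g_y,B_y)$. Write $P=\bbE X$ and $Q=\bbE Y$; all four matrices have zero diagonal. We assume that every community has at least $n/(2K)$ nodes, that $K=o(n/\log^2n)$, and that every expected degree is at most $d$, where $d\ge1$. For a fixed $\epsilon>0$ we test
\begin{equation}\label{eq:problem}
H_0:P=Q\qquad\text{against}\qquad H_1:\sum_{i,j}|P_{ij}-Q_{ij}|\ge\epsilon nd .
\end{equation}
The alternative says that the change amounts to a constant fraction of the expected number of edges. The labels are unknown and may differ between the samples. Put
\[
d_1=\frac{K^{4/3}}{n^{2/3}},\qquad d_2=\frac{K^{5/6}}{n^{1/3}},\qquad d_*=\min(d_1,d_2).
\]
For $\epsilon\le1/5$, we prove that the problem is unsolvable when $d=o(d_*)$ and solvable when $d\ge(1+d_*)\log^8n$. Up to logarithmic factors, the critical degree therefore has three regimes:
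\[
\begin{array}{c|ccc}
\text{communities}&K\le n^{1/2}&n^{1/2}\le K\le n^{2/3}&K\ge n^{2/3}\\\hline
\text{critical degree}&1&K^{4/3}n^{-2/3}&K^{5/6}n^{-1/3}
\end{array}
\]
In particular, a nearly linear number of communities can be allowed down to degree $n^{1/2+o(1)}$ and no further. At polylogarithmic degree the limit is $K=n^{1/2+o(1)}$.

The middle regime is related to closeness testing of discrete distributions. On $N$ symbols, that problem needs of order $N^{2/3}$ samples (Batu et al., 2013; Chan et al., 2014). Diakonikolas et al. (2021) showed that this term becomes $N^{2/3}\log^{1/3}(1/\delta)$ at error probability $\delta$. Taking $N=K^2$ and paying for a union bound over labels suggests the degree $d_1$. Our lower bound shows that this payment is necessary for $K\le n^{2/3}$. For larger $K$ it is not. Roughly, the edges that mask a change also disclose part of the labels, and a localized count of four-cycles can use this information.

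Section~\ref{sec:main} gives the lower bound and a test that attains $d_1$. Section~\ref{sec:ext} gives a test that attains $d_2$. Section~\ref{sec:disc} discusses what remains open. The proofs are in the Appendix.

\section{THE CRITICAL DEGREE FOR TWO-SAMPLE TESTING}\label{sec:main}

The parameters $K$ and $d$ may depend on $n$, while $\epsilon$ is fixed. Two assumptions define the class of models.

\begin{assumption}
Each of $g_x$ and $g_y$ has $K$ communities, all of size at least $n/(2K)$, and $2\le K=o(n/\log^2n)$.
\end{assumption}

\begin{assumption}
Every row sum of $P$ and of $Q$ is at most $d$, where $1\le d\le n$.
\end{assumption}

Assumption 1 is the lower bound on community sizes in Fu et al. (2022), with a specific constant, together with their range of $K$. Assumption 2 replaces their density condition. It bounds degrees, and allows individual edge probabilities to be much larger than $d/n$. We do not assume that the labels can be recovered. The minimax risk is
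\[
\cR_n=\inf_\phi\Big[\sup_{H_0}\bbP\{\phi\text{ rejects}\}+\sup_{H_1}\bbP\{\phi\text{ accepts}\}\Big].
\]
The suprema are over models satisfying Assumptions 1 and 2. The test $\phi$ may be randomized and may depend on $(n,K,d,\epsilon)$.

\subsection{The Lower Bound}

\begin{theorem}\label{thm:lower}
Under Assumptions 1 and 2, let $0<\epsilon\le1/5$ and $d=o(d_*)$. Then $\cR_n\to1$. The same is true if $H_1$ is restricted to pairs with $g_x=g_y$, and if it is restricted to pairs with $B_x=B_y$.
\end{theorem}

The hard models are built as follows. Set
\[
L=\lfloor(K-1)/2\rfloor,\qquad M=\lfloor2n/K\rfloor,\qquad p=\frac d{4n},\qquad \mu=pM^2 .
\]
Fix $L$ disjoint sets of $M$ nodes, called \emph{bundles}. Edges occur only between different bundles. The leftover nodes are isolated and are divided evenly into $K-2L\in\{1,2\}$ communities. Independently, each pair of bundles is \emph{heavy} with probability $\mu$ and \emph{light} otherwise. On a heavy pair, $P_{ij}=Q_{ij}=M^{-2}$. Draw independent uniform signs $s_i,\tilde s_i$ for the nodes and $\omega_{uv}$ for the pairs of bundles. On a light pair $\{u,v\}$, we define three priors:
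\begin{equation}\label{eq:priors}
\begin{array}{lll}
\pi_0:&P_{ij}=p,&Q_{ij}=p;\\
\pi_1:&P_{ij}=p,&Q_{ij}=p(1+\omega_{uv}s_is_j);\\
\pi_2:&P_{ij}=p(1+\omega_{uv}\tilde s_i\tilde s_j),&Q_{ij}=p(1+\omega_{uv}s_is_j).
\end{array}
\end{equation}
A node $i$ of bundle $u$ has label $g_y(i)=(u,s_i)$. Under $\pi_0$ and $\pi_1$ we take $g_x=g_y$. Under $\pi_2$ we take $g_x(i)=(u,\tilde s_i)$, so that $B_x=B_y$.

Masking a change by common heavy elements is an idea from distribution testing (Batu et al., 2013; Chan et al., 2014; Diakonikolas \& Kane, 2016). In a network, heavy pairs also carry information about the labels. We therefore place them on the bundles, and hide the change in a further split of each bundle into two communities.

The proof shows that the laws of $(X,Y)$ under the three priors merge in total variation. Hence, when $d=o(d_*)$, one also cannot decide whether a change known to be present lies in $g$ or in $B$, another question raised by Fu et al. (2022). If the rows of $B$ are required to be distinct, add $n^{-3}$ to its diagonal; this changes each law by $O(1/n)$.

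\subsection{A Scan Test}\label{sec:scan}

Write $D=X-Y$, $G=X+Y$, $\Delta=P-Q$ and $S=P+Q$. For matrices, $|\cdot|$ is taken entry by entry, and $\ip{D}{F}=\sum D_{ij}F_{ij}$ is summed over the index set of $F$.

Assign the nodes independently and uniformly to $J$ \emph{groups}; in this subsection $J=4$. Call a label map \emph{admissible} if each of its $K$ communities $u$ has at least $n/(2K)$ nodes and
\begin{equation}\label{eq:adm}
\frac{|u|}{2J}\le|u\cap V|\le\frac{2|u|}J\qquad\text{for every group }V .
\end{equation}
If there is no admissible map, accept $H_0$. Set
\[
k=\big\lfloor\min\{n/(4KJ),\sqrt n\}\big\rfloor,\qquad r=k^2 .
\]
An admissible map has at least $k$ nodes of each community in each group.

Take four groups $V_1,\ldots,V_4$. For each admissible map and each of its communities $u$, fix $\lfloor|u\cap V_3|/k\rfloor$ disjoint $k$-subsets of $u\cap V_3$, called \emph{packets}. Assign the nodes of $u\cap V_1$ to these packets as evenly as possible. In the same way, assign the nodes of $V_2$ to packets in $V_4$. By \eqref{eq:adm}, a packet serves at most $8k$ nodes.

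Let $\gamma=(g,g')$ be a pair of admissible maps and let $(i,j)\in V_1\times V_2$. Let $X^{ij}\in\{0,1\}^r$ list the entries of $X$ between the $g$-packets of $i$ and $j$. Let $Y^{ij}$ list the entries of $Y$ between their $g'$-packets. When $\gamma=(g_x,g_y)$, these lists are independent replicates of $X_{ij}$ and $Y_{ij}$. Define $\zeta^\gamma_{ij}$ as the first nonzero coordinate of $X^{ij}-Y^{ij}$, or as zero if there is none. It serves as a guess of the sign of $\Delta_{ij}$.

Given a family $\cF$ of matrices indexed by $V_1\times V_2$, the \emph{scan over} $\cF$ is the rule
\begin{equation}\label{eq:scan}
\text{reject }H_0\quad\text{if}\quad\ip DF>\big\{10\,n\log K\,\ip G{|F|}\big\}^{1/2}\quad\text{for some }F\in\cF .
\end{equation}

\begin{theorem}\label{thm:scan}
There is an absolute constant $C$ with the following property. Under Assumptions 1 and 2, let $0<\epsilon\le1$ and
\[
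d\ge C\big\{\epsilon^{-4}\log K+\epsilon^{-4/3}d_1(\log K)^{1/3}\big\}.
\]
Then both error probabilities of the scan over $\{\zeta^\gamma\}$ tend to zero uniformly.
\end{theorem}

For $n^{1/2}\log n\le K\le n^{2/3}$, Theorems~\ref{thm:lower} and~\ref{thm:scan} differ only by a factor of order $(\log n)^{1/3}$.

\section{EXTENSION TO MORE THAN $n^{2/3}$ COMMUNITIES}\label{sec:ext}

When $K>n^{2/3}$ we have $d_2<d_1$, and a different test is needed. Call two nodes \emph{$x$-twins} if they have the same label under $g_x$, and define $y$-twins likewise. The test learns a partition into \emph{classes} that keeps almost every node together with all its twins. A class may contain many communities.

Between classes joined by few edges, a count of four-cycles has small variance. Between classes joined by many edges, the density can be estimated and used to weight the scan. If the weighted scan is still too noisy, its noise is used to split the classes. This alternative between success and refinement follows the pattern of the weak regularity lemma (Frieze \& Kannan, 1999). The four-cycle count is a localized variant of the statistic of Jin et al. (2024).

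Set $\ell=\log n$ and
\[
\eta=\epsilon/200,\qquad T=\lfloor32\eta^{-1}\log_2n\rfloor+1,\qquad J=8T,\qquad\theta=d^2r/n ,
\]
with groups, $k$ and $r$ as in Section~\ref{sec:scan}. The test has $T$ rounds. It maintains a set $A$ of active nodes, a partition of $A$ into classes, and a set of active nodes marked \emph{safe}. Write $U(i)$ for the class of $i$. At the start, all nodes are active and safe, and there is one class.

A round takes four unused groups $V_1,\ldots,V_4$. Let $A'=A\setminus(V_1\cup\cdots\cup V_4)$, and let $I_a$ be the set of safe nodes in $V_a$ for $a=1,2$. Let $\Pi_a$ be the orthogonal projection of $\mathbb R^{I_a}$ that averages within classes. Matrices on $I_1\times I_2$ are extended by zero when needed. The round has five steps.

\medskip
\textbf{1. Weights.} For classes $U,U'$, let $N_{UU'}$ be the sum of $G$ over $(U\cap V_3)\times(U'\cap V_1)$. Call $(i,j)\in I_1\times I_2$ \emph{thin} if $N_{U(i)U(j)}\le\ell^2$, and \emph{thick} otherwise. Put $w_{ij}=0$ on thin pairs. On thick pairs put
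\[
\widehat S_{ij}=\frac{N_{U(i)U(j)}}{|U(i)\cap I_1|\,|U(j)\cap I_2|},\qquad w_{ij}=\frac1{1+n\widehat S_{ij}/d}.
\]

\textbf{2. Scans.} Let $\xi^\gamma_{ij}$ equal $\zeta^\gamma_{ij}$ if the lists $X^{ij}$ and $Y^{ij}$ together contain exactly one $1$, and zero otherwise. Run the scan over $\{\zeta^\gamma\}$ and the scan over
\[
\cF=\Big\{\big(w_{ij}\xi^\gamma_{ij}\mathbf 1\{i\in E_1,\,j\in E_2\}\big)_{i,j}:\ \gamma\text{ admissible},\ E_1\subseteq I_1,\ E_2\subseteq I_2\Big\}.
\]
Both families have at most $K^{2n}2^n\le K^{4n}$ members.

\textbf{3. Four-cycles.} For $i\in I_1$ let $C_i=\{j:(i,j)\text{ is thin}\}$. Define
\[
c_{ijj'}=\sum_{h\in U(i)\cap V_3}(X_{hj}X_{hj'}+Y_{hj}Y_{hj'}),\qquad
\Xi=\sum_{i\in I_1}\ \sum_{j,j'\in C_i,\ j\ne j'}c_{ijj'}D_{ij}D_{ij'} .
\]
Let $\widehat\sigma^2$ be the sum of the squares of the terms of $\Xi$. Reject if $\Xi>\ell\widehat\sigma$.

\textbf{4. Selection.} Let $\cH_1=\{|F|:F\in\cF\}$ and $\cH_2=\{(\Pi_1|F|)^\top:F\in\cF\}$. A matrix $H\in\cH_a$ is indexed by $I_a\times I_{3-a}$. For $h\in I_a$ and $i\in V_a\cup A'$, define the scores
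\[
\hat s^x_i(h)=\theta+2\sum_jX_{ij}H_{hj},\qquad
\hat s^y_i(h)=\theta+2\sum_jY_{ij}H_{hj},\qquad
\hat s_i=\tfrac12(\hat s^x_i+\hat s^y_i).
\]
Say that $H$ \emph{isolates} $h\in I_a$ if
\begin{equation}\label{eq:isolate}
\#\big\{i\in U(h)\cap I_a:\hat s_i(h)\ge\hat s_h(h)/16\big\}\le\frac{|U(h)\cap A'|}{20J}.
\end{equation}
For each $a=1,2$, select a matrix in $\cH_a$ that isolates the most nodes.

\textbf{5. Refinement.} For $i\in A'$, let $z_i^x$ be the vector of all values $\log\hat s^x_i(h)$ for the two selected matrices, and define $z_i^y$ likewise. Let $\varsigma=\ell^{-6}$. Reject if $\|z^x_i-z^y_i\|_\infty>2\varsigma$ for some $i\in A'$.

Otherwise, give $A'$ the distance $\|z^x_i-z^x_{i'}\|_\infty$ and grow balls as in Leighton \& Rao (1999). Pick a remaining node, and let $\mathcal B_q$ be the set of remaining nodes within distance $6\varsigma q$ of it. Take the least even $q\ge0$ with $|\mathcal B_{q+2}|\le(1+\ell^{-4})|\mathcal B_q|$. Call $\mathcal B_q$ a \emph{core}, set $\mathcal B_{q+2}$ aside, and repeat until no node remains. Distinct cores are more than $12\varsigma$ apart, so their closed $6\varsigma$-neighborhoods in $A'$ are disjoint. These neighborhoods, with all other nodes as singletons, form the \emph{clusters}.

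The new active set is $A'$. The new classes are the nonempty intersections of old classes with clusters. A safe node stays safe if it lies in a core, and all other nodes are unsafe.

\medskip
The test accepts $H_0$ if no round rejects.

\begin{theorem}\label{thm:cycle}
Under Assumptions 1 and 2, let $0<\epsilon\le1$, $K\ge n^{2/3}$ and $d\ge d_2\log^8n$. Then both error probabilities of this test tend to zero uniformly.
\end{theorem}

Since $d_1\le d_2$ exactly when $K\le n^{2/3}$, the three theorems give the following phase diagram.

\begin{corollary}
Under Assumptions 1 and 2, let $0<\epsilon\le1/5$. Then $\cR_n\to1$ if $d=o(d_*)$, and $\cR_n\to0$ if $d\ge(1+d_*)\log^8n$. In particular, let $K=n^{\kappa+o(1)}$ and $d=n^{\delta+o(1)}$ with $\delta>0$, and put
\[
\kappa_*(\delta)=\max\Big\{\frac12+\frac{3\delta}4,\ \frac25+\frac{6\delta}5\Big\}.
\]
Then $\cR_n\to0$ if $\kappa<\kappa_*(\delta)$, and $\cR_n\to1$ if $\kappa>\kappa_*(\delta)$.
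\end{corollary}

\section{DISCUSSION}\label{sec:disc}

For problem \eqref{eq:problem} under Assumptions 1 and 2, the range of $K$ in Fu et al. (2022) needs neither dense networks nor exact recovery. The whole range is available once $d\ge\sqrt n\log^8n$, and part of it is lost once $d\le n^{1/2-c}$ for a fixed $c>0$. The lower bound also applies to degree-corrected and mixed-membership classes that contain ours.

Several questions remain. The logarithmic gap is not closed, and we have not optimized the dependence on $\epsilon$. Both tests search over all labels, so they establish a statistical limit and are not practical procedures; the limit for polynomial-time tests may be different. Finally, the hard models use hidden labels and some edge probabilities far above $d/n$. Theorem~\ref{thm:lower} makes no claim about subclasses in which the labels are recoverable or all probabilities are $O(d/n)$.

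\section{APPENDIX}

Throughout, $n$ is sufficiently large and all bounds are uniform over the models. The constants $c,C>0$ may change from line to line. They are absolute, except in the proof of Theorem~\ref{thm:cycle}, where they may depend on $\epsilon$. We first collect four lemmas for the upper bounds.

\begin{lemma}\label{lem:tools}
(i) If $Z$ is a sum of independent $[0,1]$-valued variables, $\bbE Z\le s$ and $0<t\le1$, then $\bbP\{|Z-\bbE Z|>ts\}\le2e^{-t^2s/3}$.

(ii) If $f$ is a multilinear polynomial in independent bounded variables $Z_e$, then $\Var f\le\sum_e\Var(Z_e)\,\bbE(\partial_ef)^2$.

(iii) Suppose that $|Z_e|\le z$ and that the $Z_e$ can be split into $\chi$ sets, each consisting of independent variables. Then $\Var\sum Z_e\le\chi\sum\bbE Z_e^2$. Moreover, for $|\lambda|\le1/(\chi z)$,
\[
\bbE\exp\Big\{\lambda\sum(Z_e-\bbE Z_e)\Big\}\le\exp\Big\{\lambda^2\chi\sum\bbE Z_e^2\Big\}.
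\]
\end{lemma}

\begin{proof}
Part (i) is Bernstein's inequality and (ii) is the Efron--Stein inequality. Part (iii) is the coloring argument of Janson (2004). Apply the Cauchy--Schwarz and H\"older inequalities across the $\chi$ sets, and use $e^x\le1+x+x^2$ for $|x|\le1$.
\end{proof}

\begin{lemma}\label{lem:split}
Let $J=O(\log n)$. Under $H_1$, with probability tending to one, $g_x$ and $g_y$ are admissible and
\[
\sum_{V\times V'}|\Delta_{ij}|\ge\Gamma/2\quad\text{for all distinct groups }V,V',\qquad\text{where }\Gamma=\epsilon nd/J^2 .
\]
On this event, $|V|\le2n/J$ and $\sum_{j\in V}S_{ij}\le8d/J$ for every group $V$ and node $i$.
\end{lemma}

\begin{proof}
Since $n/(KJ)\gg\log n$, admissibility follows from Lemma~\ref{lem:tools}(i) and a union bound. The sum over $V\times V'$ has mean at least $\Gamma$, and moving one node changes it by at most $4d$. By McDiarmid's inequality, it is below $\Gamma/2$ with probability at most $\exp(-c\epsilon^2n/J^4)$. The last claims follow from \eqref{eq:adm}, because $\sum_u|u|B_{g(i)u}\le d+1\le2d$ in each model.
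\end{proof}

Under $H_1$ we always condition on a grouping with these properties. For the true labels, each $(i,j)\in V_1\times V_2$ shares entries of its lists with fewer than $2(8k)^2=128r$ other pairs. Greedy coloring then shows that Lemma~\ref{lem:tools}(iii) applies to functions of these lists with $\chi=128r$.

\begin{lemma}\label{lem:scan}
Condition on the data outside $V_1\times V_2$. Let $\cF$ be a fixed family of at most $K^{4n}$ matrices with entries in $[-1,1]$. Under $H_0$, the scan over $\cF$ rejects with probability at most $K^{-n}$. If some $F\in\cF$ and $v\ge n$ satisfy
\[
\ip S{|F|}\le v,\qquad\ip\Delta F\ge10\sqrt{vn\log K},
\]
then it rejects with probability $1-O(1/n)$.
\end{lemma}

\begin{proof}
Under $H_0$ and given $G$, the nonzero entries of $D$ in $V_1\times V_2$ are independent uniform signs. Also $\sum F_{ij}^2D_{ij}^2\le\ip G{|F|}$. Hoeffding's inequality bounds the rejection probability for each $F$ by $K^{-5n}$.

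For the second claim, $\ip DF$ and $\ip G{|F|}$ both have variance at most $v$. So with probability $1-O(1/n)$ we have $\ip DF\ge5\sqrt{vn\log K}$ and $\ip G{|F|}\le2v$, which imply \eqref{eq:scan}.
\end{proof}

\begin{lemma}\label{lem:first}
The scan over $\{\zeta^\gamma\}$ rejects with probability $1-O(n^{-1/4})$ if
\[
\Sigma:=\sum_{V_1\times V_2}\frac{\Delta_{ij}^2}{S_{ij}+1/r}\ge30\,n\sqrt{d\log K}.
\]
\end{lemma}

\begin{proof}
Use the true labels. Put $\nu_{ij}=\bbP\{X_{ij}\ne Y_{ij}\}\le S_{ij}$ and $\psi_{ij}=\sum_{t=0}^{r-1}(1-\nu_{ij})^t$. Then
\[
\bbE\zeta_{ij}=\Delta_{ij}\psi_{ij},\qquad\bbE\zeta_{ij}^2=\nu_{ij}\psi_{ij}.
\]
The inequality $(1-\nu)^r\le1/(1+r\nu)$ gives $\psi_{ij}\ge1/(S_{ij}+1/r)$. Hence $m:=\bbE\ip\Delta\zeta\ge\Sigma$.

Node $j$ has at least $k$ twins of each kind in $V_2$, counting itself. Therefore $\nu_{ij}\le\min(1,2d/k)\le\sqrt{2d/k}$. By Lemma~\ref{lem:tools}(iii) and $k\le\sqrt n$,
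\[
\Var\ip\Delta\zeta\le128k^2\sqrt{2d/k}\;m\le Cn^{3/4}\sqrt d\;m\le Cn^{-1/4}m^2 .
\]
So $\ip\Delta\zeta\ge\Sigma/2$ with probability $1-O(n^{-1/4})$. Now apply Lemma~\ref{lem:scan} with $v=2nd$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\emph{The priors lie in the model class.} From $1\le d=o(d_1)$ we get $K^2/n\to\infty$ and $\mu\le dn/K^2\to0$. Also $M\gg\log^2n$ and $LM\sim n$. The leftover communities have at least $\lfloor n/K\rfloor$ nodes. By Lemma~\ref{lem:tools}(i), with probability tending to one, every sign class in every bundle has at least $n/(2K)$ nodes.

The number of heavy pairs containing a given bundle has mean at most $\mu L\le dM/4$. With probability tending to one, all these numbers are at most $dM/3$. Every row sum is then at most $d/3+2pn=5d/6$.

Light pairs of bundles cover a fraction $1-o_p(1)$ of all node pairs. On them, $|\Delta_{ij}|=p$ under $\pi_1$, and $|\Delta_{ij}|=2p\,\mathbf 1\{s_i\tilde s_i\ne s_j\tilde s_j\}$ under $\pi_2$. In both cases $\sum|\Delta_{ij}|=(1+o_p(1))nd/4$.

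Thus $\pi_0$ is asymptotically supported on $H_0$, and $\pi_1,\pi_2$ on the two restricted alternatives. Fix $\iota\in\{1,2\}$, and let $\mathcal L$ be the likelihood ratio of $(X,Y)$ under $\pi_\iota$ relative to $\pi_0$. It suffices to show that $\bbE_0\mathcal L^2\to1$.

\medskip
\emph{One pair of bundles.} The data on one pair form a vector $z\in\{0,1\}^{2M^2}$. Let $\lambda$ and $\lambda'$ be the product Bernoulli laws with parameters $p$ and $M^{-2}$. Under $\pi_0$, the law of $z$ is $\nu=(1-\mu)\lambda+\mu\lambda'$.

The prior $\pi_\iota$ perturbs $\iota M^2$ coordinates $e$. Each carries a sign $\sigma_e$, equal to $s_is_j$ or $\tilde s_i\tilde s_j$. The functions $\chi_E=\prod_{e\in E}\{(z_e-p)/\sqrt{p(1-p)}\}$ are orthonormal under $\lambda$. After averaging over $\omega_{uv}$, the law of $z$ given the node signs is $\nu+(1-\mu)\lambda f_\sigma$, where
\[
f_\sigma=\sum_E\Big(\frac p{1-p}\Big)^{|E|/2}\chi_E\prod_{e\in E}\sigma_e .
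\]
Here $E$ runs over the nonempty sets of perturbed coordinates of even size. Since $\bbE_\lambda f_\sigma=0$,
\begin{equation}\label{eq:second}
\bbE_0\mathcal L^2=\bbE\prod_{u<v}(1+\kappa_{uv}),\qquad
\kappa(\sigma,\sigma')=(1-\mu)^2\,\bbE_\lambda\Big[\frac\lambda\nu f_\sigma f_{\sigma'}\Big].
\end{equation}
The outer expectation is over two independent copies of the node signs, and $\kappa_{uv}$ is $\kappa$ evaluated on the pair $\{u,v\}$.

\medskip
\emph{A comparison of kernels.} Let $|z|=\sum z_e$. Then
\[
\frac\lambda\nu\le\frac\lambda{\mu\lambda'}\le\mu^{|z|-1}(1-M^{-2})^{-2M^2}\le8\mu^{|z|-1}.
\]
For a single coordinate, direct calculation and $p/\mu=M^{-2}$ give
\[
\bbE_\lambda\big[\mu^{z_e}(c_0+c_1\chi_{\{e\}})^2\big]\le c_0^2+2\sqrt p\,|c_0c_1|+2\mu c_1^2\le(1+M^{-2})c_0^2+3\mu c_1^2 .
\]
Tensor products preserve the order between positive semidefinite matrices. So, for any real coefficients $c_E$,
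\[
\bbE_\lambda\Big[\mu^{|z|}\Big(\sum c_E\chi_E\Big)^2\Big]\le8\sum(3\mu)^{|E|}c_E^2 .
\]
Apply this to linear combinations of the $f_\sigma$. In the positive semidefinite order on kernels, we obtain $0\preceq\kappa\preceq\tilde\kappa$, where
\[
\tilde\kappa(\sigma,\sigma')=\frac{64}\mu\sum_E\beta^{|E|}\prod_{e\in E}\sigma_e\sigma'_e,\qquad\beta=\frac{3\mu p}{1-p},
\]
and $E$ runs over the same sets as in $f_\sigma$. By the Schur product theorem, $\prod(1+\kappa_{uv})\preceq\prod(1+\tilde\kappa_{uv})$ as kernels in the node signs. A positive semidefinite kernel has nonnegative mean over two independent copies. We may therefore replace $\kappa$ by $\tilde\kappa$ in \eqref{eq:second} to get an upper bound.

Let $b=\operatorname{artanh}\beta\le C\mu^2/M^2$ and $W=\sum_e\sigma_e\sigma'_e$. Since $1\pm\beta=e^{\pm b}/\cosh b$,
\[
\tilde\kappa=\frac{64}\mu\Big\{\frac{\cosh(bW)}{(\cosh b)^{\iota M^2}}-1\Big\}.
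\]
We have $|W|\le2M^2$, so $bW=o(1)$. The bounds $x^2/2-x^4\le\log\cosh x\le x^2/2$ and $x\le e^x-1\le x+x^2$, valid for $|x|\le1$, give
\begin{equation}\label{eq:kappa}
-\frac{64M^2b^2}\mu\le\tilde\kappa\le\frac{32b^2}\mu(W^2-\iota M^2)+\frac{Cb^4}\mu(W^4+M^4).
\end{equation}
The left side is $o(1)$. Hence all factors $1+\tilde\kappa_{uv}$ are positive, and $\bbE_0\mathcal L^2\le\bbE\exp(\sum_{u<v}\tilde\kappa_{uv})$.

\medskip
\emph{Summing over pairs.} Let $\tau_u\in\mathbb R^\iota$ consist of the first $\iota$ coordinates of
\[
M^{-1/2}\Big(\sum_{i\in u}s_is_i',\ \sum_{i\in u}\tilde s_i\tilde s'_i\Big).
\]
Then $W_{uv}=M\ip{\tau_u}{\tau_v}$. Put $Z_u=\tau_u\tau_u^\top-I$ and $Z=\sum_uZ_u$, and let $\|\cdot\|$ be the Frobenius norm. From $\ip{\tau_u}{\tau_v}^2=\ip{I+Z_u}{I+Z_v}$ we get
\[
\sum_{u<v}\big(\ip{\tau_u}{\tau_v}^2-\iota\big)\le(L-1)\operatorname{tr}Z+\tfrac12\|Z\|^2,\qquad
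\sum_{u<v}\ip{\tau_u}{\tau_v}^2\le2L^2+\|Z\|^2 .
\]
Insert these into \eqref{eq:kappa}, using $W^4\le4M^4W^2$. With $a=\mu^3/M^2$,
\[
\sum_{u<v}\tilde\kappa_{uv}\le Ca\big(L\|Z\|+\|Z\|^2+\mu^4L^2\big).
\]
Since $a\le Cd^3n/K^4$, the condition $d=o(d_*)$ yields
\[
an\le C(d/d_1)^3\to0,\qquad aL^{3/2}\le C(d/d_2)^3\to0,\qquad a\mu^4L^2\le(an)^2\to0 .
\]
Let $\Psi=\min(\|Z\|^2/L,\|Z\|)$. Since $\|Z\|\le4n$, we have $\|Z\|^2\le4n\Psi$. Also $\|Z\|\le\sqrt L(1+\Psi)$. Thus $\sum\tilde\kappa_{uv}\le\delta_n(1+\Psi)$ for a deterministic sequence $\delta_n\to0$.

The coordinates of $\tau_u$ are normalized sums of independent signs. So each entry of $Z$ is a sum of $L$ independent centered variables with bounded sub-exponential norm. Bernstein's inequality gives $\bbP\{\Psi>x\}\le8e^{-cx}$. It follows that $\bbE e^{\delta_n(1+\Psi)}\to1$, and hence $\bbE_0\mathcal L^2\to1$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:scan}}

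Lemma~\ref{lem:scan} bounds the type I error. Under $H_1$ we have $J=4$ and $n^2/r\le C(K^2+n)$. Lemma~\ref{lem:split} and the Cauchy--Schwarz inequality give
\[
\Sigma\ge\frac{(\Gamma/2)^2}{2nd+n^2/r}\ge c\,\epsilon^2\min\Big\{nd,\ \frac{n^2d^2}{K^2}\Big\}.
\]
Under the stated condition on $d$, this is at least $30n\sqrt{d\log K}$. Lemma~\ref{lem:first} completes the proof.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:cycle}}

Here $J\asymp\ell$ and $k\asymp n/(K\ell)$. The conditions of the theorem imply
\begin{equation}\label{eq:sizes}
d\ge n^{2/9},\qquad k\gg\ell,\qquad\theta\ge\frac c{\ell^2}\Big(\frac d{d_2}\Big)^2\Big(\frac nK\Big)^{1/3}\ge\ell^{14}.
\end{equation}
At the start of a round, no entry between two active nodes has been examined. We condition on the grouping and on all earlier rounds. Within the round, the weights use the entries in $V_3\times V_1$, the lists use $V_3\times V_4$, and the coefficients $c_{ijj'}$ use $V_3\times V_2$. Steps 2--4 also use $V_1\times V_2$. Only Step 5 uses $A'\times(V_1\cup V_2)$. These five sets of entries are independent.

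Define $s^x,s^y,s$ as the scores of Step 4 with $X,Y$ replaced by $P,Q$. Then $s_i^x$ is the same for $x$-twins, and $s_i^y$ is the same for $y$-twins. Since $\theta\varsigma^2\ge\ell^2$, Lemma~\ref{lem:tools}(i) shows that, with probability $1-O(1/n)$, both selected matrices satisfy
\begin{equation}\label{eq:scores}
\Big|\log\frac{\hat s^x_i(h)}{s^x_i(h)}\Big|\le\varsigma,\qquad
\Big|\log\frac{\hat s^y_i(h)}{s^y_i(h)}\Big|\le\varsigma\qquad\text{for all }i\in A'\text{ and all }h .
\end{equation}

\subsubsection*{Type I error}

Under $H_0$, each scan rejects with probability at most $K^{-n}$. Condition on everything except the signs of $D$ on $V_1\times V_2$. Then $\Xi$ has mean zero and variance $2\widehat\sigma^2$, so Step 3 rejects with probability at most $2\ell^{-2}$. Step 5 does not reject on the event \eqref{eq:scores}, because $s^x=s^y$. The type I error over all rounds is thus $O(1/\ell)$. From now on, $H_1$ holds.

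\subsubsection*{Properties of the classes}

The cores miss at most $n\ell^{-4}$ nodes in each round. So there are always $O(n/\ell^3)$ unsafe active nodes. We also maintain the following property:
\begin{equation}\label{eq:inv}
\text{all active twins of a safe node, of either kind, lie in its class.}
\end{equation}
It holds at the start. Suppose that \eqref{eq:scores} holds and Step 5 does not reject. Then $x$-twins in $A'$ are within distance $2\varsigma$, and $y$-twins are within distance $6\varsigma$. The twins of a core node therefore lie in its cluster, and \eqref{eq:inv} persists.

Ball growing stops at some $q\le4\ell^5$, since $(1+\ell^{-4})^{q/2}\le n$. Hence every cluster has diameter $O(1/\ell)$. For any $i,i'$ in the same new class and either selected matrix, it follows that
\begin{equation}\label{eq:close}
s^x_{i'}(h)\ge\tfrac12\max\{s^x_i(h),s^y_i(h)\}\qquad\text{for all }h .
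\end{equation}

At least half of the groups are never used. By \eqref{eq:adm}, $A'$ contains at least a quarter of each community. Together with \eqref{eq:inv}, this gives, for every class $U$ at the start of a round,
\begin{equation}\label{eq:share}
|U\cap I_a|\le8|U\cap A'|/J .
\end{equation}

Let $\Lambda=2^{15}$. For $H\in\cH_a$, call $h\in I_a$ \emph{outstanding} if
\[
s_h(h)>\frac\Lambda{|U(h)\cap I_a|}\sum_{i\in U(h)\cap I_a}s_i(h).
\]
Call the round \emph{regular} if every matrix in $\cH_1\cup\cH_2$ has at most $\eta n/J$ outstanding nodes. The next two lemmas assume that \eqref{eq:inv} holds at the start of the round.

\begin{lemma}\label{lem:irregular}
Outside an event of probability $O(1/n)$, a round that is not regular and does not reject reduces the class size of at least $\eta n/32$ nodes of $A'$ by a factor of at least two.
\end{lemma}

\begin{proof}
For $H\in\cH_a$, call $i\in I_a$ \emph{inaccurate} if $\hat s_i(h)/s_i(h)\notin[1/2,2]$ for some $h$. Given the family $\cH_a$ and a member $H$, these events are independent over $i$. Each has probability at most $2ne^{-c\theta}\le e^{-\ell^5}$. The probability that some $H$ has more than $n/\ell^3$ inaccurate nodes is thus at most $2K^{4n}2^ne^{-n\ell^2}$. Exclude this event and the failure of \eqref{eq:scores}.

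Call a class $U$ \emph{spoiled} for $H$ if more than $|U\cap A'|/(40J)$ of its nodes are unsafe or inaccurate. The spoiled classes contain $O(Jn/\ell^3)$ nodes of $A'$. By \eqref{eq:share}, they contain $O(n/\ell^3)$ nodes of $I_a$. Call $h\in I_a$ \emph{good} for $H$ if it is accurate and its class is not spoiled. For every $H$, all but $o(n/J)$ nodes of $I_a$ are good.

Some $H^*\in\cH_a$ has more than $\eta n/J$ outstanding nodes. Let $h$ be outstanding and good for $H^*$, and put $U=U(h)$. An accurate node $i$ counted in \eqref{eq:isolate} has $s_i(h)\ge s_h(h)/64$. By Markov's inequality and \eqref{eq:share}, the number of such nodes is at most
\[
\frac{64|U\cap I_a|}\Lambda\le\frac{|U\cap A'|}{40J}.
\]
The inaccurate nodes add at most the same amount, so $H^*$ isolates $h$. The matrix $H$ selected from $\cH_a$ isolates at least as many nodes as $H^*$. It therefore isolates at least $\eta n/(2J)$ nodes that are good for $H$.

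Fix such a node $h$, put $U=U(h)$, and use the scores of $H$. Say that $h$ has type $x$ if $s_h^x(h)\ge s_h(h)$. Otherwise $s_h^y(h)\ge s_h(h)$, and $h$ has type $y$. Let $i\in A'$ be a twin of $h$ of the corresponding kind. Then $i\in U$ by \eqref{eq:inv}. Let $U_1\subseteq U$ be the new class of $i$. By \eqref{eq:close}, every $i'\in U_1$ has $s^x_{i'}(h)\ge s_h(h)/2$.

Suppose that $i'\in U_1$ was safe at the start of the round. Each of its $x$-twins $i''\in V_a$ lies in $U$ and has $s_{i''}(h)\ge s_h(h)/4$. Hence $i''$ is unsafe, inaccurate, or counted in \eqref{eq:isolate}. In total there are at most $3|U\cap A'|/(40J)$ such nodes $i''$. By \eqref{eq:adm}, their $x$-communities have at most $3|U\cap A'|/20$ nodes. These communities cover all the previously safe nodes of $U_1$. Adding the unsafe nodes of the unspoiled class $U$ gives $|U_1|\le|U|/2$.

Finally, at least $\eta n/(4J)$ of the nodes $h$ have the same type. By \eqref{eq:adm}, their communities of that type have at least $\eta n/8$ nodes, of which at least $\eta n/32$ lie in $A'$. The preceding argument applies to each of them.
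\end{proof}

\begin{lemma}\label{lem:regular}
The probability that the round is regular and does not reject is $O(\ell^{-2})$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:tools}(i), with probability $1-O(1/n)$,
\[
\bbE N_{UU'}\le2\max(N_{UU'},\ell^2)\quad\text{for all }U,U',\qquad\sum_{U,U'}N_{UU'}\le4nd .
\]
Condition on an outcome of Step 1 with these properties. Put $b=2\ell^2/k$; by \eqref{eq:sizes}, $b\le\ell$. By \eqref{eq:inv}, a safe node has at least $k$ twins of each kind in each active group, all in its class. By \eqref{eq:adm}, the numbers of its twins in two groups differ by a factor of at most $4$. Applying these facts separately to $P$ and $Q$ gives, for thin $(i,j)$,
\begin{equation}\label{eq:thin}
\sum_{h\in U(i)\cap V_3}S_{hj}\le b,\qquad S_{ij}\le\frac bk,\qquad\sum_{i'\in U(i)\cap I_1}S_{i'j}\le4b .
\end{equation}
In the same way, the sum of $S$ over $(U\cap I_1)\times(U'\cap I_2)$ is at most $16\,\bbE N_{UU'}$. Regard $S$ as a matrix on $I_1\times I_2$ in products with $\Pi_1$ and $\Pi_2$. Then $(\Pi_1S\Pi_2)_{ij}\le32\widehat S_{ij}$ on thick pairs, so
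\begin{equation}\label{eq:thick}
w_{ij}(\Pi_1S\Pi_2)_{ij}\le\frac{32d}n,\qquad\sum_{\text{thick}}\frac1{w_{ij}}\le n^2+\frac nd\sum_{U,U'}N_{UU'}\le5n^2 .
\end{equation}
Call $\sum|\Delta_{ij}|$ over a set of pairs the \emph{mass} of that set. By Lemma~\ref{lem:split}, $V_1\times V_2$ has mass at least $\Gamma/2$. We distinguish three cases.

\medskip
\emph{Case 1: the pairs with $S_{ij}>1/(2r)$ have mass at least $\Gamma/8$.} On these pairs $S_{ij}+1/r\le3S_{ij}$. The Cauchy--Schwarz inequality gives $\Sigma\ge(\Gamma/8)^2/(6nd)\ge cnd/\ell^4$. Since $d\ge n^{2/9}$, Lemma~\ref{lem:first} applies.

\medskip
\emph{Case 2: the thin pairs have mass at least $\Gamma/8$.} Below, $(i,h)$ runs over $i\in I_1$ and $h\in U(i)\cap V_3$. Define
\[
\vartheta^x_{ih}=\sum_{j\in C_i}\Delta_{ij}P_{hj},\qquad
\vartheta^y_{ih}=\sum_{j\in C_i}\Delta_{ij}Q_{hj},\qquad
\Theta=\sum_{i,h}\big\{(\vartheta^x_{ih})^2+(\vartheta^y_{ih})^2\big\}.
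\]
Let $\alpha_i=\sum_{j\in C_i}\Delta_{ij}^2$ and $\alpha=\sum_i\alpha_i$. Then $\alpha\ge(\Gamma/8)^2/(|V_1||V_2|)\ge cd^2/\ell^2$. If $h$ is an $x$-twin and $h'$ is a $y$-twin of $i$, then $\vartheta^x_{ih}-\vartheta^y_{ih'}=\alpha_i$. There are at least $k$ twins of each kind in $U(i)\cap V_3$. Hence
\[
\Theta\ge\frac k2\sum_i\alpha_i^2\ge\frac{k\alpha^2}{2n}.
\]
By \eqref{eq:thin},
\[
\bbE\,\Xi=\Theta-\sum_{i,h}\sum_{j\in C_i}\Delta_{ij}^2(P_{hj}^2+Q_{hj}^2)\ge\Theta-b^2\alpha=(1-o(1))\Theta,
\]
because $b^2\alpha/\Theta\le C\ell^6/(k\theta)$.

To bound the variance, put $q_{ih}=\sum_{j\in C_i}S_{ij}S_{hj}$ and $\Omega=nd^2b^2/k$. By \eqref{eq:thin} and Assumption 2,
\[
q_{ih}\le2db/k\le2\sqrt\Omega,\qquad\sum_hq_{ih}\le2db,\qquad\sum_{i,h}q_{ih}^2\le4\Omega .
\]
Let $\Xi^x$ be the part of $\Xi$ containing the products $X_{hj}X_{hj'}$. It is multilinear in the independent variables $D_{ij}$ and $X_{hj}$. With $R_{ihj}=\sum_{j'\in C_i\setminus\{j\}}D_{ij'}X_{hj'}$, its nonzero derivatives are
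\[
\frac{\partial\Xi^x}{\partial D_{ij}}=2\sum_{h\in U(i)\cap V_3}X_{hj}R_{ihj},\qquad
\frac{\partial\Xi^x}{\partial X_{hj}}=2\sum_{i\in U(h)\cap I_1}D_{ij}R_{ihj}.
\]
The variable $R_{ihj}$ has mean $\vartheta^x_{ih}-\Delta_{ij}P_{hj}$ and variance at most $q_{ih}$. So $\bbE R_{ihj}^2\le2(\vartheta^x_{ih})^2+3q_{ih}$. For fixed $j$, the $R_{ihj}$ are independent of the entries in column $j$.

If $Z_t\in\{0,\pm1\}$ are independent, independent of $(R_t)$, and satisfy $\bbE|Z_t|\le p_t$, then the Cauchy--Schwarz inequality gives
\[
\bbE\Big(\sum Z_tR_t\Big)^2\le\Big(1+\sum p_t\Big)\sum p_t\,\bbE R_t^2 .
\]
Use this with \eqref{eq:thin} in Lemma~\ref{lem:tools}(ii), and treat the $Y$ part in the same way. We obtain
\[
\Var\Xi\le C(1+b)\sum_{i,h}q_{ih}\big\{(\vartheta^x_{ih})^2+(\vartheta^y_{ih})^2+q_{ih}\big\}\le C\ell\big(\Theta\sqrt\Omega+\Omega\big).
\]
Next, $c_{ijj'}$ is a sum of independent indicators. Its mean is at most $b$ and at most $\sum_hS_{hj}S_{hj'}$. Thus $\bbE\widehat\sigma^2\le(1+b)\sum q_{ih}^2\le C\ell\Omega$. Finally,
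\[
\frac{\Theta^2}\Omega\ge\frac{c\,k^5d^6}{n^3\ell^{12}}\ge\frac c{\ell^{17}}\Big(\frac d{d_2}\Big)^6\ge c\,\ell^{31}.
\]
By the inequalities of Chebyshev and Markov, $\Xi>\Theta/2>\ell\widehat\sigma$ with probability $1-O(\ell^{-2})$. Then Step 3 rejects.

\medskip
\emph{Case 3: neither of the above holds.} Call $(E_1,E_2)$ \emph{large} if $E_a\subseteq I_a$ and $|I_a\setminus E_a|\le\eta n/J$ for $a=1,2$. Removing one row or column of $V_1\times V_2$ removes mass at most $8d/J$. So, for large $(E_1,E_2)$, the thick pairs in $E_1\times E_2$ with $S_{ij}\le1/(2r)$ have mass at least
\[
\Gamma/2-\Gamma/4-16\eta nd/J^2-o(\Gamma)\ge\Gamma/8 .
\]
The term $o(\Gamma)$ accounts for the unsafe nodes.

Use the true labels. With $\rho_{ij}=\{(1-P_{ij})(1-Q_{ij})\}^{r-1}$,
\[
\bbE\xi_{ij}=r\Delta_{ij}\rho_{ij},\qquad\bbE|\xi_{ij}|\le rS_{ij}\rho_{ij}.
\]
Since $\rho_{ij}\le e^{-rS_{ij}/2}$, with probability $1-O(1/n)$ we have $\xi_{ij}=0$ whenever $rS_{ij}>\ell^2$. For a fixed large $(E_1,E_2)$, sum the variables $Z_{ij}=w_{ij}\Delta_{ij}\xi_{ij}$ over the pairs in $E_1\times E_2$ with $rS_{ij}\le\ell^2$. Let $m$ be the mean of this sum. Every term has nonnegative mean, and $\rho_{ij}\ge1/2$ when $S_{ij}\le1/(2r)$. The Cauchy--Schwarz inequality and \eqref{eq:thick} give
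\[
m\ge\frac r2\cdot\frac{(\Gamma/8)^2}{5n^2}\ge\frac{cn\theta}{\ell^4}.
\]
Moreover, $|Z_{ij}|\le\ell^2/r$ and $\sum\bbE Z_{ij}^2\le\ell^2m/r$. Apply Lemma~\ref{lem:tools}(iii) with $\lambda=-1/(512\ell^2)$. The sum is below $m/2$ with probability at most $\exp\{-m/(2048\ell^2)\}$. There are at most $2^n$ choices of $(E_1,E_2)$. By \eqref{eq:sizes}, with probability $1-O(1/n)$,
\begin{equation}\label{eq:signal}
\sum_{E_1\times E_2}w_{ij}\Delta_{ij}\xi_{ij}\ge\frac{cn\theta}{\ell^4}\qquad\text{for all large }(E_1,E_2).
\end{equation}

With probability $1-O(1/n)$, the sum of $G$ over $V_3\times V_4$ is at most $4nd$. Each entry of $X$ or $Y$ occurs in at most $64r$ lists, so $\sum|\xi_{ij}|\le256\,rnd$. Let $F^0=(w_{ij}|\xi_{ij}|)$. By \eqref{eq:thick},
\[
\ip{\Pi_1S\Pi_2}{F^0}\le Cd^2r=Cn\theta .
\]

Now suppose that the round is regular. Let $E_2$ consist of the nodes of $I_2$ that are not outstanding for $(\Pi_1F^0)^\top\in\cH_2$. Let $F^1\in\cH_1$ be $F^0$ with the columns outside $E_2$ set to zero. Let $E_1$ consist of the nodes of $I_1$ that are not outstanding for $F^1$. By regularity, $(E_1,E_2)$ is large.

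Let $F\in\cF$ be given by the true labels and these two sets. It does not depend on the data in $V_1\times V_2$. Sum the inequalities that define $E_1$, and then those that define $E_2$:
\begin{align*}
\ip S{|F|}&\le\Lambda\big(n\theta+\ip{\Pi_1S}{F^1}\big),\\
\ip{\Pi_1S}{F^1}=\ip S{\Pi_1F^1}&\le\Lambda\big(n\theta+\ip{S\Pi_2}{\Pi_1F^0}\big)=\Lambda\big(n\theta+\ip{\Pi_1S\Pi_2}{F^0}\big).
\end{align*}
Hence $\ip S{|F|}\le v:=Cn\theta$. By \eqref{eq:signal},
\[
\frac{\ip\Delta F}{\sqrt{vn\log K}}\ge c\sqrt{\theta/\ell^{9}}\to\infty .
\]
Lemma~\ref{lem:scan} shows that the scan over $\cF$ rejects with conditional probability $1-O(1/n)$.
\end{proof}

\subsubsection*{Type II error}

Over all rounds, the exceptional events in \eqref{eq:scores} and in Lemmas~\ref{lem:irregular} and~\ref{lem:regular} have total probability $O(T\ell^{-2})=o(1)$. Suppose that none of them occurs and that the test accepts. Then \eqref{eq:inv} holds throughout, and no round is regular by Lemma~\ref{lem:regular}. By Lemma~\ref{lem:irregular}, the class size of some node is at least halved on at least $T\eta n/32>n\log_2n$ occasions. But class sizes never increase, so this can happen at most $\log_2n$ times to each node. This contradiction shows that the type II error tends to zero.\hfill$\square$

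\end{document}
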